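# The Cost of Never Rejecting in Online Matching with Controllable Rewards and Arrival Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

In online matching with controllable rewards and arrival probabilities (OM-CRA), a platform fixes prices in advance and then assigns $m$ resources to the participants who accept them. The original $1/2$-approximation algorithm turns away half of these participants. We ask whether prices alone can do the screening, so that nobody is rejected while a profitable resource is idle. For non-reusable resources, we show that the worst-case factor lost by never rejecting is $\Theta(\log m/\log\log\log m)$. The upper bound comes from a randomized polynomial-time rounding algorithm, and the lower bound holds for logistic demand. For the greedy strategy with optimal prices, the factor is $\Theta(\log m)$. For reusable resources with edge-dependent durations, both factors are $\Theta(m)$, and the best non-rejecting reward is NP-hard to approximate within $m^{1-\epsilon}$. Our arguments also show that, for a fixed arrival order, the optimal competitive ratio of non-adaptive thresholds on transversal matroids of rank $m$ is $\Theta(\log m/\log\log\log m)$.

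## 1 Introduction

Ride-sharing and crowdsourcing platforms ration their resources in two ways. They set prices, which determine who participates, and they decide whom to serve. OM-CRA [Hikima *et al.*, 2022] optimizes both decisions and admits a $1/2$-approximation algorithm.

That algorithm relies heavily on the second decision. It uses each edge with half the probability prescribed by a relaxation. As a result, a participant who has accepted the price goes unserved with probability $1/2$, however many resources are idle. A platform that has just quoted a fare may be unable to behave in this way.

There are reasons to hope that it does not have to. Since arrival probabilities are controllable, unwanted demand can be priced out instead of being rejected. Moreover, in every experiment of [Hikima *et al.*, 2022], each of the three baseline pricing methods earns more with greedy matching than with the rejecting strategy.

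In this study, we ask how much reward is lost when prices are chosen optimally but the platform may not reject. We determine the worst-case loss up to constant factors (Table 1).

| Resources | Best non-rejecting strategy | Greedy strategy |
|---|---|---|
| Non-reusable | $\Theta(\log m/\log\log\log m)$ | $\Theta(\log m)$ |
| Reusable, edge-dependent durations | $\Theta(m)$ | $\Theta(m)$ |

Table 1: Worst-case ratio of the OM-CRA optimum to the optimum without rejection, over instances with at most $m$ resources. Prices are optimized in every case.

The first entry is our main result. The difficulty is overflow: a participant whose intended resource is taken must receive another one, which may be needed later for a more valuable participant. Our algorithm exploits a dichotomy. If a participant has enough cheap neighbors, they absorb the overflow. If it has few, we can reserve a random set of resources that avoids them. The second case pays off at $\Theta(\log\log\log m)$ different scales, and these gains add up. An instance on a tree shows that nothing more can be gained.

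The same proofs give a tight bound for non-adaptive prophet inequalities on transversal matroids. All of our bounds are asymptotic, and we have not optimized the constants.

**Notation.** Logarithms have base 2, and $m$ is sufficiently large. We write $\delta(\cdot)$ for the set of edges incident to a node.

## 2 Related Works

### 2.1 Online Matching with Prices

The matching strategy of [Hikima *et al.*, 2022] comes from [Dickerson *et al.*, 2018], and their relaxation also builds on [Alaei *et al.*, 2012]. Better ratios are known when tasks can be assigned several times [Hikima *et al.*, 2023]. These works let the platform reject. For a single pool of identical reusable units with stationary demand, a static price without rejection is within a constant factor of the optimum [Besbes *et al.*, 2022]. Our lower bounds concern a compatibility graph and time-varying demand.

### 2.2 Non-Adaptive Prophet Inequalities

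The closest earlier work studies thresholds that are fixed in advance, where an element above its threshold must be accepted if a matroid constraint allows it. [Chawla *et al.*, 2010] gives an $O(\log m)$ ratio for matroids of rank $m$. [Feldman *et al.*, 2021] gives an $\Omega(\log n/\log\log n)$ lower bound for gammoids on $n$ elements, which is the strongest lower bound we know of for any matroid. Constant ratios hold for graphic and laminar matroids [Chawla *et al.*, 2020; Jiang, 2026], and the latter work gives a lower bound of about 2.179 for transversal matroids. [Chawla *et al.*, 2020] asks how the ratio decays as matroids become more complex.

We improve the upper bound for transversal matroids and raise the lower bound to $\Omega(\log n/\log\log\log n)$, already within this class.

Several ingredients are borrowed. Grouping by value is the standard route to logarithmic bounds [Babaioff *et al.*, 2007; Chawla *et al.*, 2010]. Discarding elements at random to protect others appears in [Chawla *et al.*, 2020]. The obstruction that cheap elements block valuable ones under fixed thresholds is that of [Feldman *et al.*, 2021]. Our hard instance resembles parking on trees [Goldschmidt and Przykucki, 2019], with cars that skip some of the spaces.

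## 3 Problem Formulation

### 3.1 Matching Procedure

We use the model of [Hikima *et al.*, 2022]. A bipartite graph $(U,V;E)$ joins resources $U$, with $|U|\le m$, to participant groups $V$. The platform first fixes a price $x_{vt}$ for each group $v$ and step $t\in T$.

At step $t$, independently of other steps, at most one participant appears. It belongs to $v$ with probability $r_{vt}$. The probability that it belongs to $v$ and accepts the price is $p_{vt}(x_{vt})$. The platform may then assign an available resource $u$ with $e=(u,v)\in E$. It earns $x_{vt}+w_{et}$, and $u$ becomes available again at step $t+c_{et}$. Resources are *non-reusable* if $c_{et}=|T|$ throughout.

### 3.2 Optimization Problems

A strategy is *non-rejecting* if it assigns some resource whenever the participant has accepted the price and has an available neighbor with positive reward. It may choose which resource to assign. The *greedy* strategy assigns an available neighbor of largest reward, provided that this reward is positive.

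Let $\mathrm{OPT}$, $\mathrm{OPT}_{\mathrm{NR}}$ and $\mathrm{OPT}_{\mathrm G}$ be the suprema of the expected total reward over all prices and over, respectively, all strategies, the non-rejecting strategies, and the greedy strategy. Then $\mathrm{OPT}_{\mathrm G}\le\mathrm{OPT}_{\mathrm{NR}}\le\mathrm{OPT}$. By averaging, random prices do not increase these values.

### 3.3 Assumption on $p_{vt}$

We keep the assumption of [Hikima *et al.*, 2022].

**Assumption 1.** *Each $p_{vt}$ is a decreasing differentiable bijection from $\mathbb R$ to $(0,r_{vt})$, and $-p'_{vt}/p_{vt}$ is non-decreasing.*

We adopt two conventions. First, we allow the price $\infty$, which nobody accepts. Our strategies never make a losing match, so a large finite price is as good up to an arbitrarily small error.

Second, we allow $r_{vt}=0$ and $\sum_v r_{vt}<1$. To recover the original normalization, give the absent pairs a vanishing probability. Give the remaining probability to a dummy group that has its own resource and a vanishing willingness to pay. This changes all values arbitrarily little.

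## 4 Proposed Method

### 4.1 Relaxation and Requests

We start from the relaxation

$$
\begin{aligned}
\text{(PA)}\quad\max_{\boldsymbol x,\ \boldsymbol z\ge0}\ &\sum_{t\in T}\sum_{e=(u,v)\in E}(x_{vt}+w_{et})z_{et}\\
\text{s.t.}\ &\sum_{e\in\delta(v)}z_{et}\le p_{vt}(x_{vt})\quad\forall v,t,\\
&\sum_{e\in\delta(u)}\ \sum_{t':\,0\le t-t'<c_{et'}}z_{et'}\le1\quad\forall u,t.
\end{aligned}
$$

The matching probabilities of any strategy are feasible, so the value of (PA) is at least OPT. Under Assumption 1, (PA) reduces to a convex program [Hikima *et al.*, 2022, Proposition 4 and Lemma 5].

Fix a feasible solution. A *request* is a triple $j=(u,v,t)$ whose mass $z_j:=z_{(u,v)t}$ and reward $\rho_j:=x_{vt}+w_{(u,v)t}$ are positive. Its *home* is $u(j):=u$. Let $N(j)$ be the set of neighbors of $v$ with positive reward at step $t$ and price $x_{vt}$. Put

$$\mathrm{val}(X):=\sum_{j\in X}\rho_jz_j,\qquad b_u:=\sum_{j:\,u(j)=u}\rho_jz_j,\qquad B:=\sum_u b_u .$$

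Then $B$ is at least the objective value of the solution. We assume $B>0$.

**Admission by prices.** To *admit* requests at rates $q_j\le z_j$, we treat each pair $(v,t)$ independently. We label it with $j=(u,v,t)$ with probability $q_j/p_{vt}(x_{vt})$. We post $x_{vt}$ if it is labeled and $\infty$ otherwise. Request $j$ then arrives with probability $q_j$, at most one request arrives per step, and the steps are independent. Our strategies read a label only on arrival, and they serve $j$ only from $N(j)$.

**Levels.** In Sections 4.1–4.3, resources are non-reusable, so the requests with a common home have total mass at most 1. Let $L:=\lceil\log 4m\rceil$. The *level* of a resource is $\ell(u):=\min\{L,\lfloor\log(B/b_u)\rfloor\}$, which is $L$ if $b_u=0$. Let $\ell(j):=\ell(u(j))$. Small levels are valuable. We discard every request with $\rho_j<b_{u(j)}/2$ or $\ell(j)=L$, without changing the numbers $b_u$.

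**Lemma 1.** *The remaining requests have total value at least $B/4$. For each remaining request $j$ and each resource $u$,*
$$b_u\le 2^{\ell(j)-\ell(u)+2}\rho_j. \tag{1}$$

### 4.2 Backup Lists

Let $\mathcal G$ be the set of powers of two between $\log\log L$ and $\frac14\log L$. Then $|\mathcal G|=\Theta(\log\log L)$, and every $g\in\mathcal G$ is at least 8. For $g\in\mathcal G$, put
$$\kappa:=4^g,\qquad W:=16^g\le L,\qquad R:=W/g .$$

We try to give each request a list of $R$ backups, separately for each $g$. Every resource has a *load*, initially 0, and is *closed* once its load reaches 1. We process the requests in any order. For request $j$, set $a_0(j):=u(j)$ and do the following for $k=1,\dots,R$:

- Choose a resource $a_k(j)\in N(j)$ that is not closed, is not yet on the list of $j$, and has level at least $\ell(j)-gk$.
- Add $z_j\kappa^{-k}$ to its load.

If no choice is possible, we stop processing $j$ and call it *$g$-exposed*. Let $X_g$ be the set of requests whose lists are completed. Let $Z_g$ be the final set of closed resources, and let $Z:=\bigcup_g Z_g$.

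**Lemma 2.** *The following hold.*

1. *For every $u$, $\ \sum_{j\in X_g}z_j\sum_{k=0}^R\kappa^{-k}\mathbf 1[a_k(j)=u]\le3$.*
2. *$\sum_{u\in Z}b_u\le B/16$.*
3. *If $j$ is $g$-exposed, there is a power of two $D\in[g,16^g]$ such that fewer than $2D/g$ resources of $N(j)\setminus(Z\cup\{u(j)\})$ have level at least $\ell(j)-D$.*

In the *virtual process*, an arriving request takes the first unused resource on its list. It is *dropped* if there is none. The next lemma shows that long cascades are unlikely, even though the lists can overlap arbitrarily.

**Lemma 3.** *Suppose that only requests of $X_g$ are admitted, at rates $q_j\le z_j/(12\kappa)$. Let $F'$ be the set of resources used by the virtual process. Then $\Pr[A\subseteq F']\le\kappa^{-|A|}$ for every $A\subseteq U$.*

### 4.3 Two Admission Plans

**Plan I (absorb the overflow).** Choose uniformly one of the $L+W-1$ intervals of $W$ consecutive integers that meet $\{0,\dots,L-1\}$. Admit the requests of $X_g$ whose levels lie in this interval, at rates $z_j/(12\kappa)$. Simulate the virtual process, and assign its choice if that choice exists and is available. Otherwise assign any available resource of $N(j)$.

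**Proposition 4.** *Plan I earns at least $\frac{4^g}{48L}\mathrm{val}(X_g)$ in expectation.*

Let $Y$ be the set of requests that are $g$-exposed for every $g\in\mathcal G$ and whose homes lie outside $Z$.

**Plan II (avoid the overflow).** Draw $i_0$ uniformly from $\{-L,\dots,L-1\}$. Independently draw $M\in\{2^{-5},2^{-4},\dots\}$, where the value $M$ has probability $1/(64M)$. *Mark* each $u\notin Z$ with $\ell(u)>i_0$ independently with probability $\min\{1,M/(\ell(u)-i_0)\}$. Admit $j\in Y$ at rate $z_j/2$ if $u(j)$ is marked and no other resource of $N(j)$ is marked. Assign the home if it is available, and otherwise any available resource of $N(j)$.

**Proposition 5.** *Plan II earns at least $\frac{|\mathcal G|}{2048L}\mathrm{val}(Y)$ in expectation.*

Both plans are non-rejecting.

> **Algorithm 1** Rounding without rejection
> **Input:** a feasible solution of (PA)
> 1. Compute the levels and discard requests as in Section 4.1.
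> 2. Build the backup lists for every $g\in\mathcal G$.
> 3. If $\mathrm{val}(X_g)\ge B/(16|\mathcal G|)$ for some $g$, run Plan I with this $g$.
> 4. Otherwise run Plan II.

**Theorem 6.** *For non-reusable resources, Algorithm 1 runs in expected polynomial time and earns $\Omega(B\log\log\log m/\log m)$ in expectation. Hence $\mathrm{OPT}/\mathrm{OPT}_{\mathrm{NR}}=O(\log m/\log\log\log m)$.*

### 4.4 The Greedy Strategy

Admitting a single level, or the requests of a single resource, gives the other upper bounds in Table 1.

**Proposition 7.** *We always have $\mathrm{OPT}\le4m\,\mathrm{OPT}_{\mathrm G}$. For non-reusable resources, $\mathrm{OPT}\le64\lceil\log4m\rceil\,\mathrm{OPT}_{\mathrm G}$.*

## 5 Lower Bounds and Prophet Inequalities

Our instances use *logistic demand* with value $\theta>0$ and slope $\sigma\ge1$, namely $p(x)=r/(1+e^{\sigma(x/\theta-1)})$. It satisfies Assumption 1 and $p(\theta)=r/2$. Moreover,
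$$(x+w)\,p(x)\le3r\theta e^{-\sigma}\qquad\text{for }x\ge2\theta,\ 0\le w\le\theta. \tag{2}$$
We call a participant *active* if it appears and accepts a positive price.

### 5.1 Non-Rejecting Strategies

In this subsection $L$ is a large integer, which will again be $\Theta(\log m)$. We need neighborhoods that defeat both plans. Each must have sparse stretches, so that it cannot absorb overflow. The sparse stretches must lie in different places for different participants, so that reserved resources cannot hide in them.

Put $g_k:=2^k$, $Q_k:=2^{g_k}$ and $J_k:=\{Q_{k-1}+1,\dots,Q_k\}$. Let $K$ be the least index with $Q_K\ge L$. Define
$$\phi(n):=20\min\{1/n,\ (\log L)/n^2\}.$$
Given lists $\mathcal O_k$ of subsets of $J_k$ for $4\le k\le K$, a *pattern* is a choice of one entry from each list. We identify it with the union of its entries and count patterns with multiplicity.

**Lemma 8.** *There are lists $\mathcal O_k$ of length $Q_k^6$ with the following properties.*

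1. *For each $O\in\mathcal O_k$, there is a power of two $\Delta\in(Q_k^{3/4},Q_k]$ with $|O\cap[1,\Delta]|\le4\Delta/g_k$.*
2. *If $A$ consists of $n$ integers in $(Q_3,L]$, each at least $n$, then at most a fraction $\phi(n)$ of the patterns are disjoint from $A$.*

**The instance.** Let $P\le L^{24}$ be the number of patterns. Put
$$C:=2^{240},\qquad H:=2^{16}+\lceil\log\log L\rceil,\qquad\tau:=2L^{16}.$$
The resources are the nodes of the complete $C$-ary tree of depth $L$, and they are non-reusable. A node $y$ has weight $\omega(y):=C^{-\mathrm{depth}(y)}$. Each depth therefore has total weight 1, and every antichain has total weight at most 1.

For each node $y$ and pattern $O$, there is a group $(y,O)$. It is adjacent to $y$ and to the ancestors of $y$ at the distances $D\in O$ with $D>H$. The group has $\tau$ steps of its own, and in each it appears with probability $1/(P\tau)$. Steps are ordered by decreasing depth of $y$. The demand is logistic with value $\omega(y)$ and slope $L$, and $w_{et}=0$ throughout.

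Fix any prices. Consider a random matching with the following property, which every non-rejecting strategy has:

$(*)$ *If an active participant is unmatched, then each of its neighbors is matched to an earlier participant.*

Let $q(y)\le1$ be the expected number of active participants of node $y$. Let $q_D(y)$ be the part due to patterns containing $D$. For $D>H$, a node $a$ is *flooded at distance $D$* if
$$\sum_y\omega(y)q_D(y)\ge\omega(a)D^{-4},$$
where $y$ ranges over the descendants of $a$ at distance $D$. Flooding depends only on the prices. The node $a$ *escapes* if, for some $D$, it is flooded at distance $D$ but is not matched to a participant of depth at least $\mathrm{depth}(a)+D$.

**Lemma 9.** *Under $(*)$, the expected total weight of the escaping nodes is at most 6.*

**Proposition 10.** *Under $(*)$, the sum of $\omega(y)$ over the matched active participants, where $y$ is the participant's node, has expectation $O(\log\log L)$.*

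**Theorem 11.** *There are instances with at most $m$ non-reusable resources, logistic demand and $w_{et}=0$ for which $\mathrm{OPT}/\mathrm{OPT}_{\mathrm{NR}}=\Omega(\log m/\log\log\log m)$.*

### 5.2 The Greedy Strategy and Reusable Resources

**Theorem 12.** *There are instances with at most $m$ non-reusable resources and logistic demand for which $\mathrm{OPT}/\mathrm{OPT}_{\mathrm G}=\Omega(\log m)$.*

**Theorem 13.** *For reusable resources with edge-dependent durations, there are instances with $\mathrm{OPT}/\mathrm{OPT}_{\mathrm{NR}}=\Omega(m)$. For every fixed $\epsilon>0$, approximating $\mathrm{OPT}_{\mathrm{NR}}$ within a factor $m^{1-\epsilon}$ is NP-hard. Both statements hold for logistic demand and $w_{et}=0$.*

### 5.3 Transversal Matroids

In the matroid prophet problem, elements with independent non-negative values of finite mean arrive in a fixed order. A *non-adaptive* algorithm fixes thresholds in advance, possibly at random and with random tie-breaking. It accepts an element exactly when the element passes its threshold and keeps the accepted set independent. The benchmark is the expected maximum value of an independent set. In a transversal matroid, a set is independent if it can be matched to resources, so earlier assignments may be rearranged.

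**Theorem 14.** *The optimal competitive ratio of non-adaptive algorithms on transversal matroids of rank at most $m$ is $\Theta(\log m/\log\log\log m)$. The lower bound needs only $m\cdot\mathrm{polylog}(m)$ elements.*

## 6 Conclusion

Prices cannot replace the option to reject in OM-CRA. Without this option, the worst-case loss is $\Theta(\log m/\log\log\log m)$ for non-reusable resources and $\Theta(m)$ for reusable resources with edge-dependent durations. Our instance for the latter bound gives the same participant very different durations on different resources. The case in which durations depend only on the participant remains open.

## 7 Proof

We use two elementary facts.

First, suppose that a strategy never makes a losing match. Suppose also that it earns at least $\rho_j$ from a request $j$ at step $t$ whenever $u(j)\notin F_{t-1}$, where $F_{t-1}$ is determined by earlier steps and is contained in a set $F$. By independence of the steps, its expected reward is at least
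$$\sum_jq_j\rho_j\Pr[u(j)\notin F]. \tag{3}$$

Second, let $s$ be a positive integer and $0<\lambda\le1$. Consider independent events whose probabilities are each at most $\lambda/(2s)$ and sum to at least $\lambda$. Then
$$\Pr[\text{at least }s\text{ of them occur}]\ge(\lambda/4s)^s. \tag{4}$$
To see this, form $s$ disjoint groups, each with total probability in $[\lambda/2s,\lambda/s)$. In each group, some event occurs with probability at least $1-e^{-\lambda/2s}\ge\lambda/4s$.

### 7.1 Proof of Lemma 1

Discarding the requests with $\rho_j<b_{u(j)}/2$ loses at most $b_u/2$ at each home $u$. The homes of level $L$ have total value at most $mB2^{-L}\le B/4$. This proves the first claim. For (1), note that $b_u\le B2^{-\ell(u)}$ for every $u$, whereas $\rho_j\ge b_{u(j)}/2\ge B2^{-\ell(j)-2}$. □

### 7.2 Proof of Lemma 2

A load never exceeds 2, and the terms with $k=0$ sum to at most 1. This gives the first claim.

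A closed resource has load at least 1. Summing load times $b_u$ over all resources and using (1), we get
$$\sum_{u\in Z_g}b_u\le\sum_jz_j\sum_{k\ge1}4^{-gk}\,2^{gk+2}\rho_j\le8\cdot2^{-g}B .$$
Summing over the powers of two $g\ge8$ gives the second claim.

Suppose that the list of $j$ fails at position $k$. Then at most $k-1$ resources of $N(j)\setminus(Z_g\cup\{u(j)\})$ have level at least $\ell(j)-gk$. The third claim follows by taking the power of two $D$ with $D\le gk<2D$. □

### 7.3 Proof of Lemma 3

Let $\gamma:=2\kappa$, and let $F'_t$ be the set of resources used by the virtual process up to step $t$. Define
$$\Lambda_t(u):=\gamma\sum_{j\text{ at steps}\le t}q_j\sum_{k=0}^R\kappa^{-k}\mathbf 1[a_k(j)=u],\qquad\Lambda_t(A):=\sum_{u\in A}\Lambda_t(u).$$
By Lemma 2, $\Lambda_t(u)\le1/2$, so $e^{\Lambda_t(u)}\le2$. We prove by induction on $t$, for all $A$ simultaneously, that
$$\mathbb E\big[\gamma^{|F'_t\cap A|}\big]\le e^{\Lambda_t(A)}. \tag{5}$$

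The case $t=0$ is trivial. Consider a request $j$ at step $t$ whose list meets $A$, and let $k_j$ be the first position at which it does. The first $k_j$ entries form a set $A_j$ disjoint from $A$. The request can take a resource of $A$ only if $A_j\subseteq F'_{t-1}$. The induction hypothesis for $A\cup A_j$ gives
$$
\mathbb E\big[\gamma^{|F'_{t-1}\cap A|}\mathbf 1[A_j\subseteq F'_{t-1}]\big]
\le\gamma^{-k_j}\,\mathbb E\big[\gamma^{|F'_{t-1}\cap(A\cup A_j)|}\big]
\le\kappa^{-k_j}e^{\Lambda_{t-1}(A)} .
$$
At most one request arrives at step $t$, independently of $F'_{t-1}$, and it takes at most one resource. Therefore
$$\mathbb E\big[\gamma^{|F'_t\cap A|}\big]\le e^{\Lambda_{t-1}(A)}\Big(1+\gamma\sum_jq_j\kappa^{-k_j}\Big)\le e^{\Lambda_t(A)} .$$
This proves (5). Markov's inequality now gives $\Pr[A\subseteq F']\le(2/\gamma)^{|A|}=\kappa^{-|A|}$. □

### 7.4 Proof of Proposition 4

Fix the interval. Let $\varepsilon:=1/(12\kappa)$ and $S:=\sum_jq_j\rho_j$. Let $F$ be the set of resources actually used.

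We claim that $|F\setminus F'|$ is at most the number of dropped requests. If the virtual choice is available, the difference between the two used sets is unchanged. If it is unavailable, it leaves the difference and at most one resource enters. A dropped request adds at most one resource. This proves the claim.

By Lemma 3, an arriving request is dropped with probability at most $\kappa^{-R}=4^{-W}$. Hence $\mathbb E|F\setminus F'|\le4^{-W}\sum_jq_j$.

A request receives its home whenever the home is unused in both processes, so (3) applies to $F\cup F'$. By Lemma 3,
$$\sum_jq_j\rho_j\Pr[u(j)\in F']\le S/\kappa\le S/4 .$$
Let $b^*$ be the largest $b_u$ among the homes of admitted requests. By (1), $b^*\le2^{W+1}\rho_j$ for every admitted $j$. Thus
$$\sum_jq_j\rho_j\Pr[u(j)\in F\setminus F']\le\varepsilon b^*\,\mathbb E|F\setminus F'|\le\varepsilon\,2^{W+1}4^{-W}S\le S/4 .$$
The expected reward is therefore at least $S/2$. Each level lies in the interval with probability at least $W/(2L)$. The plan thus earns at least $\frac{\varepsilon W}{4L}\mathrm{val}(X_g)=\frac{4^g}{48L}\mathrm{val}(X_g)$. □

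### 7.5 Proof of Proposition 5

Fix the marks. A marked resource can be used only by requests whose home it is, so it is used with probability at most $1/2$. By (3), the plan earns at least a quarter of the value of the admitted requests. It remains to show that each $j\in Y$ is admitted with probability at least $|\mathcal G|/(512L)$.

Fix $g\in\mathcal G$. Take $D$ from Lemma 2, and let $d:=\log D\le4g$. Let $M_g$ be the power of two with
$$\frac g{16d}<M_g\le\frac g{8d}.$$
Then $2^{-5}\le M_g\le D$. Let $\mathcal E_g$ be the event that $M=M_g$ and $D/2<\ell(j)-i_0\le D$. Since $D\le L$, this event has probability $\frac1{64M_g}\cdot\frac D{4L}$.

Condition on $\mathcal E_g$. By Lemma 2, fewer than $2D/g$ resources of $N(j)\setminus\{u(j)\}$ can be marked. Averaging over the $D/2$ values of $i_0$, each is marked with probability at most
$$\frac2D\sum_{l=1}^{D/2}\frac{M_g}l\le\frac{2M_gd}D .$$
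So with probability at least $1-4M_gd/g\ge1/2$, none of them is marked. Given $i_0$, the home is marked independently of them, with probability at least $M_g/D$. Hence
$$\Pr[\mathcal E_g\text{ and }j\text{ is admitted}]\ge\frac1{64M_g}\cdot\frac D{4L}\cdot\frac{M_g}{2D}=\frac1{512L}.$$

Finally, the events $\mathcal E_g$ are disjoint. On $\mathcal E_g$, the value of $i_0$ determines $D$, and $g$ is the unique power of two in $[8dM,16dM)$. Summing over $g$ completes the proof. □

### 7.6 Proof of Theorem 6

Suppose that Plan I is run. Since $4^g\ge(\log L)^2\ge|\mathcal G|^2$, Proposition 4 gives a reward of at least $|\mathcal G|B/(768L)$.

Otherwise $\mathrm{val}(\bigcup_gX_g)\le B/16$. By Lemmas 1 and 2, $\mathrm{val}(Y)\ge B/4-B/16-B/16=B/8$. Proposition 5 then gives a reward of at least $|\mathcal G|B/(2^{14}L)$.

In both cases, use $L=\Theta(\log m)$ and $|\mathcal G|=\Theta(\log\log\log m)$. The lists have length at most $L+1$, so the running time is polynomial. □

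### 7.7 Proof of Proposition 7

The greedy strategy earns at least $\rho_j$ whenever the home of $j$ is available.

In the general case, choose $u$ with $b_u\ge B/m$. Admit all requests with home $u$ at rates $z_j/2$. By the second constraint of (PA), $u$ is unavailable at any given step with probability at most $1/2$. The reward is at least $b_u/4$.

In the non-reusable case, Lemma 1 gives a level whose remaining requests have value at least $B/(4L)$. Admit them at rates $z_j/8$. Let $b^*$ be the largest $b_u$ among their homes, so that $b^*\le4\rho_j$ by (1). The used set $F$ satisfies $\mathbb E|F|\le\sum_jq_j$. Hence
$$\sum_jq_j\rho_j\Pr[u(j)\in F]\le\frac{b^*}8\sum_jq_j\le\frac12\sum_jq_j\rho_j .$$
By (3), the reward is at least $B/(64L)$. □

### 7.8 Proof of Lemma 8

Fix $k$, and write $g=g_k$ and $Q=Q_k$. We define a random subset of $J_k$. Draw $\log\Delta$ uniformly from the $g/4$ integers in $(3g/4,g]$. Then include each $D\in J_k$ independently with probability
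$$\pi(D):=\begin{cases}\min\{1,\sqrt{\Delta/D}/g\}&\text{if }D\le\Delta,\\1&\text{if }D>\Delta.\end{cases}$$
Let $\mathcal O_k$ consist of $Q^6$ independent samples.

Given $\Delta$, a sample has at most $2\Delta/g$ elements in $[1,\Delta]$ in expectation. Since $g\ge16$, we have $\Delta/g\ge\sqrt Q$. By Chernoff's bound, a sample violates the first property with probability at most $e^{-2\sqrt Q/3}$.

For $A\subseteq J_k$, let $\mu_k(A)$ be the probability that a sample misses $A$. By Hoeffding's inequality, the fraction of samples missing $A$ exceeds $\mu_k(A)+Q^{-2}$ with probability at most $e^{-2Q^2}$. For $Q\ge2^{16}$ we have $Q^6e^{-2\sqrt Q/3}+2^Qe^{-2Q^2}<1$. We can therefore fix a list for which none of these bad events occurs.

Now let $A$ be as in the second property. Every $J_k$ that meets $A$ has $Q_k\ge n$. So the fraction of patterns missing $A$ is at most
$$\prod_k\mu_k(A\cap J_k)+\sum_{k:\,Q_k\ge n}Q_k^{-2}\le\prod_k\mu_k(A\cap J_k)+\frac2{n^2}.$$
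Draw $\Delta$ independently for each $k$. By convexity,
$$\prod_k\mu_k(A\cap J_k)\le\mathbb E\,e^{-\sum_{D\in A}\pi(D)}\le\frac1n\sum_{D\in A}\mathbb E\,e^{-n\pi(D)} .$$
For $D\in J_k$, list the possible values $\Delta\ge D$ in increasing order, starting from index $l=0$. The $l$-th value satisfies $\Delta/D\ge2^l$. Hence
$$\mathbb E\,e^{-n\pi(D)}\le e^{-n}+\frac4{g_k}\sum_{l\ge0}\exp\!\big(-n2^{l/2}/g_k\big)\le\frac1{n^2}+\min\Big\{\frac{14}n,\frac{8g_k}{n^2}\Big\}.$$
Here we used $e^{-\xi}\le\min\{1/\xi,1/\xi^2\}$. Since $g_k\le2\log L$, the total is at most $\phi(n)$. □

### 7.9 Proof of Lemma 9

Suppose that $a$ is flooded at distance $D$. Let $k\ge4$ be the largest index with $Q_k<D$, and write $Q=Q_k$ and $g=g_k$. Then $Q<L$ and $D\le Q^2$.

**Many bursts occur.** Over the $C^D$ descendants $y$ of $a$ at distance $D$, the average of $q_D(y)$ is at least $Q^{-8}$. Some entry $O^*$ of $\mathcal O_k$ accounts for at least $Q^{-14}$ of this average. Call an active participant of such a node *special* if its pattern contains $D$ and uses the entry $O^*$. Put $\lambda:=Q^{-15}$. Since $q(y)\le1$, at least $\lambda C^D$ of these nodes have at least $\lambda$ special participants in expectation.

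Take $\Delta$ for $O^*$ from Lemma 8, and put $s:=7\Delta/g$, an integer not exceeding $Q$. The special participants of $y$ together have at most
$$1+Q_{k-1}+4\Delta/g\le6\Delta/g<s$$
neighbors within distance $\Delta$ of $y$. Say that $y$ *bursts* if it has at least $s$ special participants.

Each step has arrival probability at most $1/\tau\le\lambda/(2s)$. By (4), each of the $\lambda C^D$ nodes above bursts with probability at least $Q^{-17s}=2^{-119\Delta}$. Also $\lambda=2^{-15g}\ge2^{-\Delta}$. The expected number $\nu$ of bursts therefore satisfies
$$\nu\ge C^{D-\Delta/2}\ge C^{H/2}\ge16\log L .$$
Bursts at different nodes are independent. By Chernoff's bound, fewer than $\nu/2$ occur with probability at most $e^{-\nu/8}\le L^{-2}$. Summing over all $a$ and $D$, these failures account for expected weight at most $(L+1)/L\le2$.

**An escape uses a distant ancestor.** Suppose that at least $\nu/2$ bursts occur and that $a$ escapes with this $D$. Every special participant is adjacent to $a$, so by $(*)$ all of them are matched. Each burst thus uses a resource at distance more than $\Delta$ above its node.

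Fewer than $C^{D-\Delta}\le\nu/4$ such resources lie in the subtree of $a$. At most $\log L\le\nu/16$ are proper ancestors of $a$ within distance $\log L$. Hence some participant below $a$ is matched to a resource $a'$ at distance more than $\log L$ above $a$. Charge $a$ to $a'$.

The resource $a'$ is matched only once, so all nodes charged to it lie on one downward path. Their total weight is at most $\omega(a')\sum_{l>\log L}C^{-l}\le2\omega(a')/L$. Summing over $a'$ gives at most $2(L+1)/L\le4$. □

### 7.10 Proof of Proposition 10

A match with resource $a$ contributes at most $\omega(a)$. By Lemma 9, escaping resources contribute at most 6. We classify the other matches by the distance $h\in\{0\}\cup(H,L]$ between the resource and the participant's node.

Fix $h$, and let $S$ be the set of nodes that are not flooded at any distance greater than $h$. A resource that is matched at distance $h$ and does not escape lies in $S$. The expected contribution of $a\in S$ is at most
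$$\min\Big\{C^{-h}\omega(a),\ \sum_y\omega(y)q(y)\Big\}, \tag{6}$$
where $y$ ranges over the descendants of $a$ at distance $h$.

The *rank* of $a\in S$ is the number of nodes of $S$ on the path from the root to $a$, including $a$. Nodes of equal rank form an antichain, so their total weight is at most 1. Ranks up to $2H+1$ thus contribute at most $(2H+1)C^{-h}$.

Let $a$ have rank $2n$ or $2n+1$ with $n>H$, and let $y$ be as in (6). For $1\le l\le n$, let $D_l$ be the distance from $y$ to the ancestor of $a$ of rank $l$. These distances are distinct and at least $h+n$. Each pattern contributes at most $1/P$ to $q(y)$, so Lemma 8 gives
$$q(y)\le\phi(n)+\sum_{l=1}^nq_{D_l}(y). \tag{7}$$

Substitute (7) into (6). The first term of (7) contributes at most $2\sum_n\min\{C^{-h},\phi(n)\}$ in total.

For the second term, regroup the sum by the ancestor $a'\in S$, of rank $l$, and by the distance $D$. Each pair $(y,a')$ occurs at most once, and $D\ge h+l$ and $D>H$. Since $a'$ is not flooded at distance $D$, the terms for $(a',D)$ sum to at most $\omega(a')D^{-4}$. The second term therefore contributes at most
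$$\sum_{l\ge1}\ \sum_{D\ge h+l}D^{-4}\le\sum_{D>h}D^{-3}.$$

It remains to sum over $h$.

- The low ranks contribute $O(H)=O(\log\log L)$.
- The second terms of (7) contribute at most $\sum_DD^{-2}<2$.
- The first terms with $h=0$ contribute at most $2\sum_n\phi(n)=O(\log\log L)$.
- For $h>H$, we have $\sum_n\min\{C^{-h},\phi(n)\}\le C^{-h/3}\sum_n\phi(n)^{2/3}=O(2^{-h}\log L)$. Since $2^H\ge\log L$, these terms sum to $O(1)$. □

### 7.11 Proof of Theorem 11

Take the largest $L$ for which the tree has fewer than $m$ nodes, so that $L=\Theta(\log m)$.

With rejection allowed, post the price $\omega(y)$ at node $y$. Give $y$ to the first of its own participants who accepts, and reject the others. This earns at least $(1-e^{-1/2})(L+1)$.

Now take any prices and any non-rejecting strategy. Non-positive prices earn at most 0. By (2), prices of at least $2\omega(y)$ earn at most $3(L+1)e^{-L}$ in total. Every other match earns at most $2\omega(y)$. Proposition 10 gives $\mathrm{OPT}_{\mathrm{NR}}=O(\log\log L)$. □

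### 7.12 Proof of Theorem 12

Let $L:=\lfloor\log m\rfloor-1$. For $0\le i\le L$, class $i$ has $2^i$ resources and $2^i$ participants. Each participant appears with certainty in its own step, in decreasing order of class. A participant of class $i$ has logistic demand with value $2^{-i}$ and slope $L$. It is adjacent to all resources of class at most $i$. Edges at a resource of class $i'$ have $w_{et}=2^{-L}(L-i')/L$.

Pricing at the values and matching within classes earns at least $(L+1)/2$.

The greedy strategy always takes an available resource of the smallest class. If its last match serves class $i$, then all used resources have class at most $i$. So there are fewer than $2^{i+1}$ matches, and all of them serve classes at least $i$. Those priced below twice their value earn at most $3\cdot2^{-i}$ each, and thus at most 6 in total. By (2), the others earn $O(1)$ in expectation. □

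### 7.13 Proof of Theorem 13

Let $\Gamma$ be a graph on the $m$ resources, with independence number $\alpha$. There are $m^3$ rounds, and each round has one block of $4m$ steps for each resource $u$. In each step of a block of $u$, a group $v_u$ appears with probability $1/(4m)$. Its demand is logistic with value 1 and slope $m$, and $w_{et}=0$.

The group $v_u$ is adjacent to $u$ and to the neighbors of $u$ in $\Gamma$. A match with $u$ lasts until the end of the block. A match with a neighbor has duration $|T|$, and we then call that neighbor *lost*.

Posting the price 1 and serving $v_u$ only with $u$ shows that $\mathrm{OPT}\ge m^4/3$. Posting the price 1 only for the groups of a maximum independent set, and $\infty$ elsewhere, shows that $\mathrm{OPT}_{\mathrm{NR}}\ge\alpha m^3/3$.

Conversely, fix any prices and any non-rejecting strategy. By (2), prices of at least 2 earn $O(1)$, so it suffices to count matched active participants. At most $m$ matches lose a resource. Every other match uses $u$ in a block of $u$, at most once per block, and only if $u$ is not lost when the block starts. Such blocks are of three kinds.

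1. *The expected number of active participants is below $1/m$.* These blocks yield at most $m^3$ matches in expectation.
2. *That expectation is at least $1/m$, and some neighbor of $u$ is not lost when the block starts.* By (4), two active participants arrive with probability at least $1/(64m^2)$. A resource is then lost during the block. Since at most $m$ resources are ever lost, the expected number of these blocks is at most $64m^3$.
3. *All neighbors of $u$ are lost when the block starts.* Within one round, the resources with such blocks form an independent set. There are thus at most $\alpha m^3$ of these blocks.

Hence $\mathrm{OPT}_{\mathrm{NR}}=\Theta(\alpha m^3)$. The complete graph gives the ratio $\Omega(m)$. The hardness follows because, for every $\epsilon>0$, approximating $\alpha$ within $m^{1-\epsilon}$ is NP-hard [Zuckerman, 2007]. □

### 7.14 Proof of Theorem 14

**Lower bound.** Make each step of the instance in Section 5.1 an element, with the neighbors of its group. Its value is $\omega(y)$ with probability $1/(P\tau)$ and 0 otherwise. There are at most $mP\tau=m\cdot\mathrm{polylog}(m)$ elements, and the benchmark is at least $(1-1/e)(L+1)$.

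Condition on the randomness of the algorithm. Call an element active if its value is positive and it passes its threshold. Take any matching of the final accepted set. Suppose that an active element has a neighbor that is not matched to an earlier element. Then it was independent of the previously accepted elements, so it was accepted. Thus $(*)$ holds.

The proofs of Lemma 9 and Proposition 10 use only $(*)$ and the fact that steps are active independently, each with probability at most $1/(P\tau)$. The algorithm therefore earns $O(\log\log L)$.

**Upper bound.** A transversal matroid of rank at most $m$ has a presentation with at most $m$ resources [Oxley, 2011]. Let $z_{ui}$ be the probability that element $i$ is matched to $u$ in a fixed choice of optimal solution in hindsight. Choose a threshold that $i$ passes with probability $\sum_uz_{ui}$, and let $\rho_i$ be its mean value when it passes. The benchmark is at most $\sum_{u,i}\rho_iz_{ui}$.

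Treat each pair $(u,i)$ as a request, where $N(j)$ is the neighborhood of $i$. Run the admission rule of Algorithm 1 with these thresholds in place of prices.

Let $F_t$ be the set of resources covered by every maximum matching of the requests that have arrived by step $t$, and let $F$ be the final such set. Equivalently, $u\in F_t$ if these requests span a new element adjacent only to $u$. So $F_t$ grows with $t$. A request at step $t$ whose home is outside $F_{t-1}$ increases the rank and is accepted. Hence (3) holds.

In Plan I, augment the virtual matching to a maximum matching. It still covers $F'$, and it gains at most one resource per dropped request. So $|F\setminus F'|$ is again at most the number of dropped requests. In Plan II, a marked resource lies in $F$ only if one of its own requests arrives. These are the only properties of $F$ used in Propositions 4 and 5, so the bound of Theorem 6 follows. □

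## References

[Alaei *et al.*, 2012] S. Alaei, M. Hajiaghayi, and V. Liaghat. Online prophet-inequality matching with applications to ad allocation. In *EC*, 2012.

[Babaioff *et al.*, 2007] M. Babaioff, N. Immorlica, and R. Kleinberg. Matroids, secretary problems, and online mechanisms. In *SODA*, 2007.

[Besbes *et al.*, 2022] O. Besbes, A. N. Elmachtoub, and Y. Sun. Static pricing: Universal guarantees for reusable resources. *Operations Research*, 2022.

[Chawla *et al.*, 2010] S. Chawla, J. D. Hartline, D. L. Malec, and B. Sivan. Multi-parameter mechanism design and sequential posted pricing. In *STOC*, 2010.

[Chawla *et al.*, 2020] S. Chawla, K. Goldner, A. R. Karlin, and J. B. Miller. Non-adaptive matroid prophet inequalities. arXiv:2011.09406, 2020.

[Dickerson *et al.*, 2018] J. Dickerson, K. Sankararaman, A. Srinivasan, and P. Xu. Allocation problems in ride-sharing platforms: Online matching with offline reusable resources. In *AAAI*, 2018.

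[Feldman *et al.*, 2021] M. Feldman, O. Svensson, and R. Zenklusen. Online contention resolution schemes with applications to Bayesian selection problems. *SIAM Journal on Computing*, 2021.

[Goldschmidt and Przykucki, 2019] C. Goldschmidt and M. Przykucki. Parking on a random tree. *Combinatorics, Probability and Computing*, 2019.

[Hikima *et al.*, 2022] Y. Hikima, Y. Akagi, N. Marumo, and H. Kim. Online matching with controllable rewards and arrival probabilities. In *IJCAI*, pages 1825–1833, 2022.

[Hikima *et al.*, 2023] Y. Hikima, Y. Akagi, H. Kim, and T. Asami. An improved approximation algorithm for wage determination and online task allocation in crowd-sourcing. In *AAAI*, 2023.

[Jiang, 2026] T. Jiang. On the cost of non-adaptivity in matroid prophet inequalities. arXiv:2607.02766, 2026.

[Oxley, 2011] J. Oxley. *Matroid Theory*. Oxford University Press, 2nd edition, 2011.

[Zuckerman, 2007] D. Zuckerman. Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory of Computing*, 3:103–128, 2007.
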